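# Failure of the Limiting Multiplier Rule for ε-Pareto Solutions of Lipschitz Problems on $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract** Durea, Dutta and Tammer proved a multiplier rule for ε-Pareto solutions in terms of the limiting (Mordukhovich) subdifferential. They assume that the objective is strictly Lipschitzian and that its image space is Asplund. We show that these two assumptions cannot both be omitted. We construct a Lipschitz map from the Asplund space $c_0$ into $C_0(\mathbb R)$, ordered by its natural nonsolid cone, with a sharp global Pareto minimizer at the origin. Nevertheless, every limiting subgradient of every normalized positive scalarization, at every point of the open unit ball, has norm at least one. More generally, let the decision space be a separable Asplund space containing $c_0$, and let $\Omega$ be a σ-compact locally compact Hausdorff space. Then the rule, with any residual larger than $\sqrt\varepsilon$, holds for all locally Lipschitz objectives into naturally ordered $C_0(\Omega)$ if and only if $\Omega$ is scattered.

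**Keywords** Lagrange multipliers · ε-Pareto solutions · Nonsolid cones · Mordukhovich subdifferential · Approximate subdifferential

## 1 Introduction

Many natural ordering cones in infinite dimensions have empty interior, and a Pareto minimizer for such a cone may have no nonzero Lagrange multiplier. Durea, Dutta and Tammer [1, Theorem 3.2] showed that a multiplier of norm one exists if a small error is accepted. Let $X,Y$ be Asplund spaces, let $K\subset Y$ be a closed convex pointed cone with empty interior, let $S\subset X$ be closed, and let $f:X\to Y$ be strictly Lipschitzian on $S$. If $\bar x$ is an $(\varepsilon,e)$-Pareto minimizer of $f$ over $S$, then, with $\delta=\sqrt\varepsilon$,

$$0\in\partial_M(y^*\circ f)(x)+\delta U_{X^*}+N_M(S,x)\quad\text{for some }x\in S\cap B(\bar x,\sqrt\varepsilon),\ y^*\in K^*\cap S_{Y^*}.\tag{1}$$

Only real functions on $X$ are subdifferentiated in (1), and the statement makes sense for any locally Lipschitz map into any Banach space. It is therefore natural to ask whether the assumptions on $Y$ and $f$ are needed. If $X$ is a separable Asplund space and $\delta>\sqrt\varepsilon$, known calculus rules show that either assumption suffices without the other (Proposition 2.2). The question is what happens when both are removed.

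Earlier results that allow general image spaces do not decide this. The Banach space rules of Zheng and Ng [2, 3] use Clarke normals to the graph of the objective. The chain rule of Jourani and Thibault [4] retains a compactness assumption on the inner map. The closest work is that of Mordukhovich and Nghia [5, 6] and Pérez-Aros [7], on suprema of arbitrary families of functions and on cone constraints. In general Asplund spaces, their fuzzy estimates hold up to a weak\* neighborhood, with multipliers that depend on the neighborhood. Since $\partial_M$ is itself defined by weak\* limits, one might hope to select a single multiplier and obtain (1).

We prove that this is impossible. Theorem 3.2 provides a Lipschitz map $f:c_0\to C_0(\mathbb R)$ with $f(0)=0$ such that, for the cone $K$ of nonnegative functions,

$$d(f(x),-K)\ge\|x\|\quad(x\in c_0),$$

$$d\big(0,\partial_M(y^*\circ f)(x)\big)\ge1\quad(\|x\|<1,\ y^*\in K^*\cap S_{Y^*}).$$

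Thus (1) fails at an exact Pareto minimizer, and it still fails if the radius and the residual are replaced by any quantities tending to zero with $\varepsilon$. The same bound holds for Ioffe's approximate subdifferential [8]. We know of no earlier example with these properties.

A lower bound on the norms of Fréchet subgradients would not be enough, because unit vectors of $c_0^*$ can converge weak\* to zero. We arrange that each scalarization can be decreased, throughout a neighborhood of any given point of the open unit ball, along one finite dimensional subspace. The model is the family of functions $u\mapsto-|u-a(t)|$, $t\in[0,1]$, with $a$ continuous and strictly increasing. Its maximum is zero on the range of $a$. An average concentrated mostly at one $t$ can be decreased by moving $u$. Any other average can be decreased by pushing the values $a(t)$ away from $u$. We record $a$ in an element of $c_0$, with an accuracy that deteriorates away from $u$, so that such a push requires changing only finitely many coordinates. The use of truncated distances as coordinates is inspired by Aharoni's embedding theorem [9].

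Section 2 contains the notation, the positive result mentioned above, and the functions from which the example is built. Section 3 proves the descent property, gives the example, and characterizes the σ-compact locally compact spaces $\Omega$ for which the rule holds with image space $C_0(\Omega)$. Section 4 applies the example to equilibrium problems, inequality systems and infinite programs.

## 2 Preliminaries

All spaces are real Banach spaces, and products carry the maximum norm. We write $U_X$ and $S_X$ for the closed unit ball and the unit sphere, $B(x,r)$ for an open ball, $I_S$ for an indicator function, and $\alpha_+=\max\{\alpha,0\}$.

Let $K\subset Y$ be a closed convex pointed cone with dual cone $K^*$. A point $\bar x\in S$ is a Pareto minimizer of $f$ over $S$ if $f(x)-f(\bar x)\notin-K\setminus\{0\}$ for all $x\in S$. Following [1], for $\varepsilon>0$ and $e\in K\cap S_Y$ it is an $(\varepsilon,e)$-Pareto minimizer if $f(x)-f(\bar x)\notin-K-\varepsilon e$ for all $x\in S$. A Pareto minimizer has this property for all $\varepsilon$ and $e$.

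A locally Lipschitz map $f$ is strictly Lipschitzian at $x$ if the sequence $t_k^{-1}(f(x_k+t_kv)-f(x_k))$ has a norm convergent subsequence whenever $v\in X$, $x_k\to x$ and $t_k\downarrow0$.

For a function $\varphi$ finite at $x$ and a subspace $E\subset X$, put

$$\partial_E\varphi(x)=\Big\{x^*\in X^*\ \Big|\ \liminf_{h\to0,\ h\in E}\frac{\varphi(x+h)-\varphi(x)-x^*(h)}{\|h\|}\ge0\Big\}.$$

The Fréchet subdifferential is $\hat\partial=\partial_X$. The limiting subdifferential $\partial_M\varphi(x)$ consists of the weak\* limits of sequences $x_k^*\in\hat\partial\varphi(x_k)$ with $x_k\to x$ and $\varphi(x_k)\to\varphi(x)$. We set $N_M(S,x)=\partial_MI_S(x)$. For locally Lipschitz $\varphi$, the approximate subdifferential is

$$\partial_A\varphi(x)=\bigcap_{\dim E<\infty}\ \bigcap_{r>0}\operatorname{cl}^{w^*}\bigcup_{x'\in B(x,r)}\partial_E\varphi(x'),$$

and it contains $\partial_M\varphi(x)$.

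We say that $\varphi$ has *finite dimensional descent at rate $c>0$ at $x_0$* if there are a finite dimensional subspace $E$ and a neighborhood $V$ of $x_0$ such that

$$\liminf_{h\to0,\ h\in E}\frac{\varphi(x+h)-\varphi(x)}{\|h\|}\le-c\qquad\text{for every }x\in V.$$

Adding a function with Lipschitz constant $L<c$ leaves descent at rate $c-L$.

**Proposition 2.1** *If a locally Lipschitz function $\varphi$ has finite dimensional descent at rate $c$ at $x_0$, then $\|x^*\|\ge c$ for every $x^*\in\partial_A\varphi(x_0)$, and hence for every $x^*\in\partial_M\varphi(x_0)$.*

*Proof* For $x\in V$, the set $\partial_E\varphi(x)$ lies in $\{x^*\mid\|x^*|_E\|\ge c\}$. This set is weak\* closed because $E$ is finite dimensional. □

The next proposition only serves to delimit the example. It follows from three known results.

(a) *Sum rules* [10, Theorem 2.33]. On an Asplund space, let $\varphi_1$ be locally Lipschitz and let $\varphi_2$ be lower semicontinuous and finite at $x$. Then $\partial_M(\varphi_1+\varphi_2)(x)\subset\partial_M\varphi_1(x)+\partial_M\varphi_2(x)$. If $x$ minimizes the sum and $\eta>0$, there are $x_i\in B(x,\eta)$ and $x_i^*\in\hat\partial\varphi_i(x_i)$ with $\|x_1^*+x_2^*\|\le\eta$.

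(b) *Chain rule* ([4], with the equivalence of definitions in [11]). In arbitrary Banach spaces, if $f$ is strictly Lipschitzian at $x$ and $\Delta$ is convex and Lipschitz, then
$$\partial_A(\Delta\circ f)(x)\subset\bigcup_{y^*\in\partial\Delta(f(x))}\partial_A(y^*\circ f)(x).$$

(c) For locally Lipschitz functions on a separable Asplund space, $\partial_A=\partial_M$ [10, Theorem 3.59].

**Proposition 2.2** *Let $X$ be a separable Asplund space, let $S\subset X$ be closed, and let $f:X\to Y$ be locally Lipschitz. Assume that $Y$ is Asplund or that $f$ is strictly Lipschitzian on $S$. Then every $(\varepsilon,e)$-Pareto minimizer $\bar x$ of $f$ over $S$ satisfies (1) for every $\delta>\sqrt\varepsilon$.*

*Proof* As in [1], put $\Delta(y)=d(y-f(\bar x)+\varepsilon e,-K)$. Then $\Delta\circ f>0$ on $S$ and $\Delta(f(\bar x))\le\varepsilon$. Moreover, $\partial\Delta(y)\subset K^*\cap S_{Y^*}$ whenever $\Delta(y)>0$. Fix $\delta_1\in(\sqrt\varepsilon,\delta)$. By Ekeland's principle, some $x_1\in S\cap B(\bar x,\sqrt\varepsilon)$ minimizes $\Delta\circ f+\delta_1\|\cdot-x_1\|$ over $S$. If $f$ is strictly Lipschitzian, (a), (b) and (c) give (1) at $x_1$.

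Suppose that $Y$ is Asplund. The point $(x_1,f(x_1))$ minimizes $\Delta(y)+\delta_1\|x-x_1\|$ over the closed set $\Gamma=\{(x,f(x))\mid x\in S\}$. For small $\eta>0$, (a) gives $x\in S\cap B(x_1,\eta)$, $y^*\in K^*\cap S_{Y^*}$ and $(x^*,-y_1^*)\in\hat\partial I_\Gamma(x,f(x))$ with $\|x^*\|\le\delta_1+\eta$ and $\|y_1^*-y^*\|\le\eta$. If $L$ is a Lipschitz constant of $f$ near $x_1$, then

$$x^*\in\hat\partial(y_1^*\circ f+I_S)(x)\subset\partial_M(y^*\circ f)(x)+L\eta U_{X^*}+N_M(S,x).$$

This gives (1) when $\eta$ is small enough. □

We now introduce the functions used in the example. From here on,

$$\lambda=2^{-10},\qquad Q_m=2^{-m}\mathbb Z\cap[0,1]\quad(m=0,1,\dots).$$

Let $\Sigma$ be the countable set of *labels*

$$\sigma=(m,q,v,s),\qquad m\ge0,\quad q\in Q_m,\quad v\in2^{-m-2}\mathbb Z,\quad s\in\{-1,1\}.$$

We call $m$ the level and $s$ the sign of $\sigma$. For $x\in c_0(\Sigma)$, let $T_N(x)$ be the supremum of $|x_\sigma|$ over the labels of level at least $N$. Then $T_N(x)\to0$ as $N\to\infty$.

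A *state* is a pair $A=(a,\omega)$ of the following kind. The function $a:[0,1]\to\mathbb R$ is continuous and satisfies

$$a(0)\le-1,\qquad a(1)\ge1,\qquad a(t')-a(t)\ge t'-t\quad(t\le t').\tag{2}$$

The real sequence $\omega=(\omega_m)_{m\ge0}$ satisfies $\omega_m\ge w_m$, where $w_m$ is the largest increment of $a$ between consecutive points of $Q_m$. Note that

$$w_m\ge2^{1-m},\qquad w_{m+1}\ge w_m/2,\qquad w_m\to0.$$

A state is encoded by the numbers

$$k_\sigma(A)=s\,(v-a(q)),\qquad z_\sigma(A)=\min\{k_\sigma(A)_+,\ \omega_m\}.$$

For $x\in c_0(\Sigma)$ and $u\in[-1,1]$, define

$$D(x,u;A)=\sup_{\sigma\in\Sigma}\big(|x_\sigma-z_\sigma(A)|-\lambda|u-v|\big)_+,\qquad p(x,u)=\inf_AD(x,u;A).\tag{3}$$

The state $A_0$ given by $a(t)=2t-1$ and $\omega_m=2^{1-m}$ shows that $p$ is finite. The function $p$, and each finite function $D(\cdot,\cdot;A)$, is $1$-Lipschitz in $x$ and $\lambda$-Lipschitz in $u$.

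The next functions recover from $x$ a quantity comparable with $|u-a(t)|$. For $t\in[0,1]$ and $s=\pm1$, put

$$\chi_\sigma(t)=\min\{1,(2^ms(q-t))_+\},\qquad\psi_\sigma(x,u)=x_\sigma-2|u-v|,$$

$$\rho_t^s(x,u)=\max\{\chi_\sigma(t)\,\psi_\sigma(x,u)_+\mid\sigma\text{ has sign }s\},$$

$$R_t^s(x,u)=\max\big\{\rho_t^s(x,u')-\rho_t^{-s}(x,u')+8\lambda|u-u'|\ \big|\ u'\in[-1,1],\ s(u-u')\ge0\big\}.\tag{4}$$

Finally, set

$$R_t=\max\{R_t^1,R_t^{-1}\},\qquad F(x,u)(t)=3p(x,u)-R_t(x,u).$$

Since $x\in c_0(\Sigma)$, the maximum defining $\rho_t^s$ is attained. As a function of $(t,u)$, it is a uniform limit of finite maxima of continuous functions. Hence the maximum in (4) is attained and $F(x,u)\in C[0,1]$.

Each $\rho_t^s$ is $1$-Lipschitz in $x$ and $2$-Lipschitz in $u$. For $h\ge0$ and $u,u+sh\in[-1,1]$, it follows that

$$R_t^s(x,u)+8\lambda h\le R_t^s(x,u+sh)\le R_t^s(x,u)+4h.\tag{5}$$

Indeed, each $u'$ admissible in (4) at $u$ remains admissible at $u+sh$ and gains $8\lambda h$. Each newly admissible $u'$ lies between $u$ and $u+sh$, and can be compared with $u'=u$. Thus $R_t$ is $2$-Lipschitz in $x$ and $4$-Lipschitz in $u$, and $F$ is Lipschitz.

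**Proposition 2.3** *Let $A=(a,\omega)$ be a state, let $u\in[-1,1]$, and suppose that $D=D(x,u;A)$ is finite.*

(i) *For every label $\sigma$,*
$$\psi_\sigma(x,u)\le z_\sigma(A)+D,\qquad\psi_\sigma(x,u)\le\big(s(u-a(q))\big)_++D-\tfrac12|u-v|.$$

(ii) *For every $m$, $\ \omega_m\le1.01\,(D+T_m(x))$.*

(iii) *If $t\in[0,1]$, $s=\pm1$ and $\theta=s(u-a(t))$, then*
$$64\lambda\theta_+-D\le\rho_t^s(x,u)\le\theta_++D.$$

*Proof* (i) Combine $x_\sigma\le z_\sigma(A)+D+\lambda|u-v|$ with $z_\sigma(A)\le(s(u-a(q)))_++|u-v|$.

(ii) Let $q$ be the largest point of $Q_m$ with $a(q)\le u$, so that $u-a(q)\le\omega_m$. Let $v$ be the smallest point of $2^{-m-2}\mathbb Z$ with $v\ge a(q)+\omega_m$. Then $0\le v-u\le2\omega_m$. For $\sigma=(m,q,v,1)$ we obtain

$$\omega_m=z_\sigma(A)\le T_m(x)+D+2\lambda\omega_m,$$

which gives the claim.

(iii) If $\sigma$ has sign $s$ and $\chi_\sigma(t)>0$, then $s(u-a(q))\le\theta$. So the upper bound follows from (i).

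For the lower bound, suppose that $\theta>0$ and $s=1$. The case $s=-1$ is its mirror image. Since $w_0\ge\theta$, the least $m$ with $w_m\le\theta/4$ is positive, and so $w_m>\theta/8$. The function $a$ increases by at most $3w_m<\theta$ on any interval of length at most $2^{1-m}$, whereas $a(1)-a(t)\ge\theta$. Hence $t+2^{1-m}<1$.

Choose $q\in Q_m$ and $v\in2^{-m-2}\mathbb Z$ with

$$2^{-m}\le q-t<2^{1-m},\qquad0\le v-u<2^{-m-2}\le w_m/8.$$

For $\sigma=(m,q,v,1)$ we have $\chi_\sigma(t)=1$ and $a(q)-a(t)\le2w_m\le\theta/2$. Therefore $k_\sigma(A)\ge\theta/2$ and $z_\sigma(A)\ge w_m$. It follows that

$$\psi_\sigma(x,u)\ge w_m-D-\tfrac38w_m\ge\theta/16-D=64\lambda\theta-D.\qquad\square$$

We record some consequences. Taking $u'=u$ in (4), with both signs, gives

$$R_t(x,u)\ge0,\qquad R_t(x,u)\ge64\lambda|u-a(t)|-2D.\tag{6}$$

Next, let $u'\in[-1,1]$, $\ell=s(u-u')\ge0$ and $\theta=s(u-a(t))$. Since $D(x,u';A)\le D+\lambda\ell$, part (iii) applied at $u'$ gives

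$$\rho_t^s(x,u')-\rho_t^{-s}(x,u')+8\lambda\ell\le(\theta-\ell)_+-64\lambda(\ell-\theta)_++10\lambda\ell+2D.\tag{7}$$

By (2), there is $t$ with $a(t)=u$, and for this $t$ (7) yields $R_t(x,u)\le2D$. Taking the infimum over all states, we obtain

$$\min_tR_t(x,u)\le2p(x,u),\qquad\max_tF(x,u)(t)\ge p(x,u)\ge0.\tag{8}$$

Finally, the family $\hat x_\sigma=(z_\sigma(A_0)-\lambda|v|)_+$ belongs to $c_0(\Sigma)$ and satisfies $D(\hat x,0;A_0)=0$. Hence, by (6),

$$F(\hat x,0)(t)\le0\qquad\text{for all }t\in[0,1].\tag{9}$$

## 3 Main Results

By (8), the maximum of the components of $F$ is bounded below. We first show that every average of these components can nevertheless be decreased at a uniform rate along a finite dimensional subspace.

**Theorem 3.1** *For every Borel probability measure $\mu$ on $[0,1]$, the function*

$$F_\mu(x,u)=3p(x,u)-\int_0^1R_t(x,u)\,d\mu(t)$$

*has finite dimensional descent at rate $\lambda^2$ at every point $(x_0,u_0)\in c_0(\Sigma)\times(-1,1)$.*

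*Proof* Put $d=p(x_0,u_0)$, $C=\|x_0\|+d+2$ and $M=1+4C/\lambda$. Let $\Sigma_N$ be the finite set of labels with $m\le N$ and $|v|\le M$.

All neighborhoods $V$ of $(x_0,u_0)$ below are taken so small that $\|x\|<\|x_0\|+1$, $|u|<1$ and $p<d+1$ on $V$. Given $(x,u)\in V$ and a sufficiently small $h>0$, we choose a state $A=(a,\omega)$ with

$$D:=D(x,u;A)<p(x,u)+h^2<d+1,\tag{10}$$

and write $k_\sigma=k_\sigma(A)$ and $z_\sigma=z_\sigma(A)$. By Proposition 2.3(ii), $\omega_m\le2C$ for all $m$. Consequently,

$$\lambda|u'-v|\ge\|x\|+\omega_m+2\qquad\text{whenever }|v|>M,\ u'\in[-1,1].\tag{11}$$

The state may depend on $(x,u)$ and $h$, but $N$ and $V$ will not.

*Case 1: $d>0$.* Choose $N$ and $V$ so that $T_N(x)<0.02d$ and $0.99d<p(x,u)<1.01d$ on $V$. For small $h$ we have $D<1.01d$, and Proposition 2.3(ii) gives $\omega_N\le1.05d$.

Let $a'$ be the piecewise affine interpolant of $a$ at the points of $Q_N$. Put $\omega'_m=\omega_m$ for $m\le N$ and $\omega'_m=2^{N-m}\omega_N$ for $m>N$. Then $A'=(a',\omega')$ is a state, and $z_\sigma(A')=z_\sigma$ at levels $m\le N$. At levels $m>N$,

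$$|x_\sigma-z_\sigma(A')|\le0.02d+\omega_N/2\le0.6d.$$

Obtain $x^h$ from $x$ by moving each coordinate $x_\sigma$, $\sigma\in\Sigma_N$, toward $z_\sigma$ by $\min\{h,|x_\sigma-z_\sigma|\}$. By (11), the remaining labels of level at most $N$ contribute zero to (3). Therefore, for small $h$,

$$p(x^h,u)\le D(x^h,u;A')\le\max\{D-h,\ 0.6d\}=D-h.$$

Since $\|x^h-x\|\le h$ and $R_t$ is $2$-Lipschitz in $x$,

$$F_\mu(x^h,u)-F_\mu(x,u)\le3(h^2-h)+2h=-h+3h^2.$$

This is descent at rate $1$ along the coordinates in $\Sigma_N$.

In the remaining cases $d=0$. By (6) and (8), we can then fix $t_0$ with $R_{t_0}(x_0,u_0)=0$.

*Case 2: $d=0$ and $\mu(\{t_0\})\ge1-\lambda/2$.* Given $(x,u)$ with $|u|<1$, choose $s$ with $R_{t_0}(x,u)=R_{t_0}^s(x,u)$. By (5), for small $h$,

$$F_\mu(x,u+sh)-F_\mu(x,u)\le3\lambda h-(1-\lambda/2)\,8\lambda h+(\lambda/2)\,4h\le-2\lambda h.$$

This is descent at rate $2\lambda$ along the $u$-axis.

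*Case 3: $d=0$ and $\mu(\{t_0\})<1-\lambda/2$.* Choose $r\in(0,1]$ such that

$$\mu\{t\mid0<|t-t_0|<2r\}\le\lambda^2,\qquad\text{and hence}\qquad\mu\{t\mid|t-t_0|\ge2r\}\ge\lambda/3.\tag{12}$$

Put $\eta=\lambda^3r$, choose $N$ with $T_N(x_0)<\eta/4$, and set

$$b=\min\{|q-t_0|\mid q\in Q_N,\ q\ne t_0\},\qquad\zeta=\min\{\eta/4,\ \lambda b\}.$$

Choose $V$ so that $T_N(x)<\eta/4$, $p<\zeta/64$ and $R_{t_0}<\zeta/32$ on $V$. Fix $(x,u)\in V$, and let $h\le\min\{\lambda r,b/16\}$ be so small that the state in (10) has $D<\zeta/64$. From (6) and Proposition 2.3(ii),

$$|u-a(t_0)|\le\zeta,\qquad\omega_m\le\eta\quad(m\ge N).\tag{13}$$

Let $\xi:\mathbb R\to[-1,1]$ be the odd function that equals $0$ on $[0,\lambda r]$, equals $1$ on $[2\lambda r,\infty)$, and is affine on $[\lambda r,2\lambda r]$. Define

$$a^h(t)=a(t)+h\,\xi(a(t)-u),\qquad\omega_m^h=\begin{cases}\omega_m+2h,&m\le N,\\ \big(1+\frac h{\lambda r}\big)\omega_m,&m>N.\end{cases}$$

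Since $\xi$ is nondecreasing, vanishes at zero and has Lipschitz constant $(\lambda r)^{-1}$, the pair $A^h=(a^h,\omega^h)$ is a state. Write $k_\sigma^h=k_\sigma(A^h)$ and $z_\sigma^h=z_\sigma(A^h)$, and put

$$x_\sigma^h=\begin{cases}x_\sigma+z_\sigma^h-z_\sigma,&\sigma\in\Sigma_N,\\ x_\sigma,&\sigma\notin\Sigma_N.\end{cases}$$

Then $\|x^h-x\|\le2h$. We estimate the effect of this move in four steps.

*Step 1: $p(x^h,u)\le p(x,u)+h^2+\lambda^2h$.* It suffices to bound each term of $D(x^h,u;A^h)$ by $D+\lambda^2h$. For $\sigma\in\Sigma_N$ the term is the same as in $D(x,u;A)$. For the other labels of level at most $N$, it vanishes by (11).

Let $m>N$. By (13), $\omega_m^h\le2\eta$ and $\omega_m^h-\omega_m\le\lambda^2h$. If $|u-v|\ge\lambda r/2$, then

$$|x_\sigma-z_\sigma^h|\le3\eta\le\lambda|u-v|,$$

so the term vanishes. Suppose that $|u-v|<\lambda r/2$. If $|a(q)-u|\le\lambda r$, then $k_\sigma^h=k_\sigma$. Otherwise $|k_\sigma|>\lambda r/2\ge2\eta$, and $k_\sigma^h$ has the same sign as $k_\sigma$ and a larger modulus. In both situations $|z_\sigma^h-z_\sigma|\le\omega_m^h-\omega_m\le\lambda^2h$, as required.

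*Step 2: a condition under which $\rho_t^s$ does not change.* Let $t\in[0,1]$, $s=\pm1$, $u'\in[-1,1]$ and $\beta\ge\max\{4D(x,u';A),\ 8h\}$. Suppose that every $\sigma\in\Sigma_N$ of sign $s$ with $\chi_\sigma(t)>0$ satisfies

$$s(a(q)-u)\ge0,\qquad s(a(q)-u')\ge\beta.\tag{14}$$

We claim that $\rho_t^s(x^h,u')=\rho_t^s(x,u')$.

For such a label, the first inequality gives $k_\sigma^h\le k_\sigma$. If $k_\sigma\le0$, then $z_\sigma^h=z_\sigma=0$ and the coordinate does not move. If $k_\sigma>0$, then $s(v-u')>\beta$, and Proposition 2.3(i) at $u'$ gives

$$\psi_\sigma(x,u')\le D(x,u';A)-\beta/2\le-2h.$$

So this label contributes zero both before and after the move. The claim follows.

*Step 3: if $|t-t_0|\ge2r$, then $R_t(x^h,u)\ge R_t(x,u)+27\lambda h$.* Choose $s$ so that $\theta:=s(u-a(t))=|u-a(t)|$. By (2) and (13), $\theta\ge r$, and so $D\le\lambda\theta$. By (6), $R_t(x,u)\ge62\lambda\theta$.

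By (7), we have $R_t^{-s}(x,u)<0$, and every candidate in (4) with sign $s$ and $|u-u'|\ge\theta$ has value at most $12\lambda\theta$. Hence $R_t(x,u)$ is attained with sign $s$, at a point $u'$ with $\ell:=s(u-u')\in[0,\theta)$. At this point,

$$D(x,u';A)\le2\lambda\theta,\qquad\rho_t^s(x,u')\ge54\lambda\theta.$$

Let $\sigma=(m,q,v,s)$ attain $\rho_t^s(x,u')$. Then $s(q-t)>0$ and $\psi_\sigma(x,u')\ge54\lambda\theta$. Proposition 2.3(i) at $u'$ gives $z_\sigma>0$ and

$$52\lambda\theta\le s(u'-a(q))\le s(u'-a(t))=\theta-\ell.\tag{15}$$

It also gives $\psi_\sigma(x,u')\le2\theta$, so that $\chi_\sigma(t)\ge27\lambda$.

This label belongs to $\Sigma_N$. Indeed, $x_\sigma\ge54\lambda r>T_N(x)$ forces $m<N$, while $\psi_\sigma(x,u')>0$ and (11) force $|v|\le M$. By (15), $s(u-a(q))\ge2\lambda r$, and hence $k_\sigma^h=k_\sigma+h$. Since $k_\sigma>0$ and $\omega_m^h=\omega_m+2h$, we get $x_\sigma^h\ge x_\sigma+h$. Therefore

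$$\rho_t^s(x^h,u')\ge\rho_t^s(x,u')+27\lambda h.$$

Now consider a label $\sigma'=(m',q',v',-s)$ with $\chi_{\sigma'}(t)>0$. By the monotonicity of $a$ and (15),

$$-s(a(q')-u)\ge\theta,\qquad-s(a(q')-u')\ge\theta-\ell\ge52\lambda\theta.$$

Step 2, with sign $-s$ and $\beta=52\lambda\theta$, gives $\rho_t^{-s}(x^h,u')=\rho_t^{-s}(x,u')$. Using the same $u'$ in (4) at $x^h$ proves the assertion.

*Step 4: $R_{t_0}(x^h,u)\ge R_{t_0}(x,u)$.* Let $R_{t_0}(x,u)$ be attained in (4) at $u'$, and put $\ell=|u-u'|$. By (6), (7) and (13),

$$0\le R_{t_0}(x,u)\le\zeta-64\lambda(\ell-\zeta)+10\lambda\ell+2\zeta\le4\zeta-54\lambda\ell.$$

Thus $\ell\le80\zeta$, and $D(x,u';A)\le2\zeta\le b/8$.

If $\sigma=(m,q,v,s)\in\Sigma_N$ and $\chi_\sigma(t_0)>0$, then $s(q-t_0)\ge b$. By (2), $s(a(q)-a(t_0))\ge b$, and so

$$s(a(q)-u)\ge b-\zeta>0,\qquad s(a(q)-u')\ge b-81\zeta\ge b/2.$$

Step 2 therefore applies to both signs with $\beta=b/2$. The value of the candidate $u'$ in (4) is unchanged, which proves the assertion.

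For the remaining values of $t$ we use the Lipschitz bound $R_t(x^h,u)\ge R_t(x,u)-4h$. Together with (12) and Steps 1, 3 and 4, this yields

$$F_\mu(x^h,u)-F_\mu(x,u)\le3(h^2+\lambda^2h)-\frac\lambda3\cdot27\lambda h+4\lambda^2h=-2\lambda^2h+3h^2.$$

The vector $x^h-x$ is supported in the fixed finite set $\Sigma_N$ and has norm at most $2h$. Letting $h\downarrow0$ completes the proof. □

We now pass to vector optimization. For a locally compact Hausdorff space $\Omega$, let $C_0(\Omega)$ be the space of continuous functions vanishing at infinity. Its cone of nonnegative functions has empty interior exactly when $\Omega$ is not compact. Recall that $\Omega$ is *scattered* if each of its nonempty subsets has a relatively isolated point.

**Theorem 3.2** *Let $X$ be a Banach space containing a complemented copy of $c_0$. Let $\Omega$ be a σ-compact locally compact Hausdorff space that is not scattered, and order $Y=C_0(\Omega)$ by the cone $K$ of nonnegative functions. Then there is a Lipschitz map $f:X\to Y$ with $f(0)=0$ such that:*

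(i) *$d(f(x),-K)\ge\|x\|$ for all $x\in X$;*

(ii) *if $\|x\|<1$ and $y^*\in K^*\cap S_{Y^*}$, then every element of $\partial_A(y^*\circ f)(x)$, and hence of $\partial_M(y^*\circ f)(x)$, has norm at least $1$.*

*In particular, $\bar x=0$ is a Pareto minimizer of $f$ over $S=X$, and (1) fails whenever $0<\varepsilon\le1$ and $0\le\delta<1$.*

*Proof* Put $Z=c_0(\Sigma)\times\mathbb R$, and let $[u]$ be the point of $[-1,1]$ nearest to $u$. Define a Lipschitz map $G:Z\to C[0,1]$ by

$$G(x,u)=\lambda^{-2}\big(F(\hat x+x,[u])-F(\hat x,0)\big).$$

Then $G(0)=0$, and (8) and (9) give $\max_tG(z)(t)\ge0$ for all $z\in Z$. By Theorem 3.1, for each probability measure $\mu$, the function $\mu\circ G$ has finite dimensional descent at rate $1$ at every point of the open unit ball.

Since $\Omega$ is locally compact and not scattered, it has a compact subset $\Omega_0$ that is not scattered. Every such compact space maps continuously onto $[0,1]$ [12]. By Tietze's theorem there is a continuous $\pi:\Omega\to[0,1]$ with $\pi(\Omega_0)=[0,1]$.

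By σ-compactness and Urysohn's lemma, there is an increasing sequence of compactly supported continuous functions with values in $[0,1]$ that equal $1$ on $\Omega_0$ and tend pointwise to $1$. Taking differences gives compactly supported continuous functions $g_n\ge0$, $n\ge0$, with $\sum_ng_n=1$ and $g_0=1$ on $\Omega_0$. Define the Lipschitz map

$$f_0:Z\times c_0\to Y,\qquad f_0(z,w)=2g_0\cdot(G(z)\circ\pi)+2\sum_{n\ge1}w_ng_n.$$

The maximum of $f_0(z,w)$ over $\Omega_0$ is nonnegative.

An element $y^*\in K^*\cap S_{Y^*}$ is a Radon probability measure on $\Omega$. Put $\alpha_n=y^*(g_n)$, so that $\sum_{n\ge0}\alpha_n=1$. For a suitable probability measure $\mu$ on $[0,1]$,

$$y^*(f_0(z,w))=2\alpha_0\,\mu(G(z))+2\sum_{n\ge1}\alpha_nw_n.$$

This function has finite dimensional descent at rate $1$ at every point of the open unit ball. If $\alpha_0\ge1/2$, we use the variable $z$. Otherwise $\alpha_1+\dots+\alpha_k\ge1/2$ for some $k$, and we decrease $w_1,\dots,w_k$ at unit speed.

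The space $Z\times c_0$ is isometric to $c_0$. So there are bounded linear maps $P:X\to Z\times c_0$ and $J:Z\times c_0\to X$ such that $PJ$ is the identity and, after rescaling, $\|P\|=1$. Set

$$f(x)=2\|J\|\,f_0(Px)+\|x\|\,g_0.$$

The maximum of $f(x)$ over $\Omega_0$ is at least $\|x\|$, which gives (i).

Let $\|x\|<1$, and let $E$ be a descent subspace for $y^*\circ f_0$ at $Px$. Along $J(E)$, the first summand of $y^*\circ f$ has descent at rate $2$ at $x$. The second summand is $1$-Lipschitz. Proposition 2.1 now gives (ii).

The last assertion follows from (i), (ii) and $N_M(X,x)=\{0\}$. □

**Remark 3.1** The choice $X=c_0$, $\Omega=\mathbb R$ gives the example announced in the introduction, with a nonsolid cone. Compact spaces $\Omega$ give examples in $C[0,1]$, $\ell^\infty$ and $L^\infty[0,1]$ with their natural cones. Thus a nonempty interior does not restore the rule.

For this class of image spaces we can now say exactly when the strict Lipschitz assumption can be removed.

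**Theorem 3.3** *Let $X$ be a separable Asplund space containing a copy of $c_0$. Let $\Omega$ be a nonempty σ-compact locally compact Hausdorff space, and order $Y=C_0(\Omega)$ by the cone of nonnegative functions. The following are equivalent:*

(i) *for every closed $S\subset X$ and every locally Lipschitz $f:X\to Y$, each $(\varepsilon,e)$-Pareto minimizer of $f$ over $S$ satisfies (1) for all $\delta>\sqrt\varepsilon$;*

(ii) *for every Lipschitz $f:X\to Y$ and every Pareto minimizer $\bar x$ of $f$ over $X$,*
$$\inf\big\{\|x^*\|\ \big|\ x^*\in\partial_M(y^*\circ f)(x),\ x\in B(\bar x,1),\ y^*\in K^*\cap S_{Y^*}\big\}=0;$$

(iii) *$\Omega$ is scattered;*

(iv) *$Y$ is an Asplund space.*

*Proof* Letting $\varepsilon$ and $\delta$ tend to zero shows that (i) implies (ii). By Sobczyk's theorem, a copy of $c_0$ in a separable Banach space is complemented. Hence (ii) implies (iii) by Theorem 3.2.

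If $\Omega$ is scattered, so is its one-point compactification. The continuous functions on a scattered compact space form an Asplund space [13], and closed subspaces of Asplund spaces are Asplund. Thus (iii) implies (iv). Finally, (iv) implies (i) by Proposition 2.2. □

**Remark 3.2** The construction uses a copy of $c_0$ in the decision space and a copy of $C[0,1]$ in the image space. It does not decide whether (1) holds for all Lipschitz maps from $c_0$ into $\ell^1$ or $L^1$. It also gives no lower bound for Clarke's subdifferential, because the direction of descent varies within the finite dimensional subspace from point to point.

## 4 Applications

We begin with the vector equilibrium problem. Given a bifunction $\Phi:X\times X\to Y$ that vanishes on the diagonal, one seeks $\bar x$ with $\Phi(\bar x,x)\notin-K\setminus\{0\}$ for all $x$. The necessary condition in [1, Theorem 4.1] is (1) applied to $\Phi(\bar x,\cdot)$. It does not extend to Lipschitz bifunctions with values in arbitrary Banach spaces.

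**Theorem 4.1** *Order $Y=C_0(\mathbb R)$ by its natural cone $K$. There is a Lipschitz bifunction $\Phi:c_0\times c_0\to Y$, vanishing on the diagonal, such that $0$ solves the equilibrium problem and*

$$0\notin\partial_M(y^*\circ\Phi(0,\cdot))(x)+\delta U_{c_0^*}$$

*whenever $\|x\|<1$, $0\le\delta<1$ and $y^*\in K^*\cap S_{Y^*}$.*

*Proof* Take $\Phi(x,x')=f(x')-f(x)$, with $f$ from Theorem 3.2. □

In the rest of this section, $f:c_0\to C[0,1]$ is the map of Theorem 3.2 for $\Omega=[0,1]$. We write $f_t(x)=f(x)(t)$. This is a compactly indexed family of functions with a common Lipschitz constant, jointly continuous in $(t,x)$. By Theorem 3.2(ii), it satisfies the uniform qualification condition

$$d\Big(0,\ \partial_M\Big(\int_0^1f_t\,d\mu(t)\Big)(x)\Big)\ge1\tag{16}$$

for all $\|x\|<1$ and all probability measures $\mu$. Even this condition does not make the associated inequality system stable.

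**Theorem 4.2** *The system $f_t(x)\le0$, $t\in[0,1]$, has the solution $x=0$, whereas the system $f_t(x)\le-\varepsilon$, $t\in[0,1]$, has no solution for any $\varepsilon>0$. Moreover, $\hat\partial(\max_tf_t)(0)$ contains the closed unit ball of $c_0^*$, while the open unit ball is disjoint from the norm closure of the union of the subdifferentials in (16).*

*Proof* By Theorem 3.2, $f(0)=0$ and $\max_tf_t(x)\ge\|x\|$ for all $x$. This proves the assertions about the two systems and about $\hat\partial(\max_tf_t)(0)$. The last assertion follows from (16). □

Thus a fuzzy supremum rule with a norm error and a single averaged function fails on $c_0$, even with limiting subgradients and with no requirement that the indices be nearly active.

Finally, consider the infinite program

$$\text{minimize }r\quad\text{over }(x,r)\in c_0\times\mathbb R\quad\text{subject to }f_t(x)\le r\ \ (t\in[0,1]).\tag{17}$$

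For $\alpha\ge0$ and a nonnegative measure $\nu$ on $[0,1]$, its Lagrangian is

$$L_{\alpha,\nu}(x,r)=\alpha r+\int_0^1(f_t(x)-r)\,d\nu(t).$$

The next result excludes approximate Fritz John multipliers for the limiting subdifferential of this Lagrangian.

**Theorem 4.3** *The unique solution of (17) is $(0,0)$. If $\alpha+\|\nu\|=1$, $\|x\|<1$ and $r\in\mathbb R$, then every element of $\partial_ML_{\alpha,\nu}(x,r)$ has norm at least $1/2$.*

*Proof* The point $(0,0)$ is feasible, and every feasible point satisfies $r\ge\|x\|$. This gives the first assertion.

Since the variables separate, each limiting subgradient of $L_{\alpha,\nu}$ at $(x,r)$ has the form $(x^*,\alpha-\|\nu\|)$ with $x^*\in\partial_M(\nu\circ f)(x)$. By (16), $\|x^*\|\ge\|\nu\|$. Its norm is therefore at least

$$\|\nu\|+\big|1-2\|\nu\|\big|\ge\tfrac12.\qquad\square$$

## References

1. Durea, M., Dutta, J., Tammer, C.: Lagrange multipliers for ε-Pareto solutions in vector optimization with nonsolid cones in Banach spaces. J. Optim. Theory Appl. **145**, 196–211 (2010)
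2. Zheng, X.Y., Ng, K.F.: The Fermat rule for multifunctions on Banach spaces. Math. Program. **104**, 69–90 (2005)
3. Zheng, X.Y., Ng, K.F.: The Lagrange multiplier rule for multifunctions in Banach spaces. SIAM J. Optim. **17**, 1154–1175 (2006)
4. Jourani, A., Thibault, L.: The approximate subdifferential of composite functions. Bull. Aust. Math. Soc. **47**, 443–455 (1993)
5. Mordukhovich, B.S., Nghia, T.T.A.: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. SIAM J. Optim. **23**, 406–431 (2013)
6. Mordukhovich, B.S., Nghia, T.T.A.: Nonsmooth cone-constrained optimization with applications to semi-infinite programming. Math. Oper. Res. **39**, 301–324 (2014)
7. Pérez-Aros, P.: Subdifferential formulae for the supremum of an arbitrary family of functions. SIAM J. Optim. **29**, 1714–1743 (2019). arXiv:1801.00724
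8. Ioffe, A.D.: Approximate subdifferentials and applications II. Mathematika **33**, 111–128 (1986)
9. Aharoni, I.: Every separable metric space is Lipschitz equivalent to a subset of $c_0^+$. Isr. J. Math. **19**, 284–291 (1974)
10. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
11. Thibault, L.: On compactly Lipschitzian mappings. In: Recent Advances in Optimization. Lecture Notes in Economics and Mathematical Systems, vol. 452, pp. 356–364. Springer, Berlin (1997)
12. Pełczyński, A., Semadeni, Z.: Spaces of continuous functions III. Stud. Math. **18**, 211–222 (1959)
13. Namioka, I., Phelps, R.R.: Banach spaces which are Asplund spaces. Duke Math. J. **42**, 735–750 (1975)
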